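# Quasi-polynomial signal loss in cumulative residual screening of categorical covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** The censored cumulative residual independent screening (CCRIS) procedure of Zhang et al. (2018) averages a squared residual process over the observed pairs of time and covariate. Its theory presumes that this utility is not too small for active covariates. We determine how small it can be when the failure time is continuous, censoring is completely random, and the covariate has $K$ equally likely categories. The benchmark is the average of the same squared process over the product of the marginal distributions. For every censoring distribution, the utility is at least $\exp\{-O(\log^2K)\}$ times the benchmark. If an initial period of follow-up is free of censoring, an explicit example attains this bound up to the constant in the exponent, so no bound polynomial in $K$ is possible. In that setting, under a standard end-of-study condition and with end-of-study survivors counted as complete cases, the number of categories that CCRIS tolerates for polynomially decaying signals is $\exp\{\Theta(\sqrt{\log n})\}$.

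**Keywords** Categorical covariate · Cumulative residual · Hoeffding's measure · Lower bound · Ranking consistency · Survival data

## 1 Introduction

Marginal screening reduces an ultrahigh-dimensional problem by ranking the covariates according to a measure of association with the response. Fan and Lv (2008) used the Pearson correlation, and Li et al. (2012) obtained a model-free procedure from the distance correlation. Cui et al. (2015) treated a categorical response whose number of classes may grow as a power of the sample size. For censored outcomes, model-free procedures include those of Song et al. (2014), Liu et al. (2018) and Chen et al. (2026).

Zhang et al. (2018) based their CCRIS procedure on a censored version of the dependence measure $D$ of Hoeffding (1948). They established sure screening when every active covariate has utility of order at least $n^{-\alpha}$, and reported favorable simulations for covariates with two and ten categories. Their signal condition is stated in terms of the utility itself. To know what it covers, one must know how small the utility can be for a covariate that is clearly associated with survival.

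Hoeffding (1948) showed that $D$ characterizes independence for distributions with a continuous density. Blum et al. (1961) considered a variant $R$, integrated over the product of the margins, which needs no density, and Zhou and Zhu (2018) used a modification of $R$ for screening. Yanagimoto (1970) found dependent variables with continuous margins and $D=0$, and Even-Zohar (2020) gave further examples. Drton et al. (2020) studied $D$, $R$ and the sign covariance of Bergsma and Dassios (2014) in high dimensions. Recently, Grünewald and Huang (2026) and Bergsma and Dassios (2026) extended the theory of the sign covariance to distributions with ties. We are not aware of an earlier comparison of $D$ with $R$ in terms of the number of categories when one variable is continuous and the other is categorical. Rounding Yanagimoto's example to $K$ categories gives only $D/R=O(K^{-2})$.

We obtain three results for a continuous failure time under completely random censoring. First, if every category has probability at least $q$, then $D/R\ge\exp\{-O(\log^2(1/q))\}$ for every censoring distribution. Second, if there is no censoring in an initial period, the bound is attained by equally likely categories, up to the constant in the exponent. More precisely, for large $K$ and small $r$, the largest value of $\log(R/D)$ subject to $R=r$ has order
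$$\log K\cdot\log\min(K,1/r).$$
Third, under an additional end-of-study condition, the worst-case ranking consistency of CCRIS breaks down when $\log K$ reaches the order $\sqrt{\log n}$. Screening by $R$ has no such restriction.

Section 2 defines the two procedures, and Sect. 3 states the results. The example is constructed in Sect. 4, and Sect. 5 contains some remarks. The proofs are collected in the Appendix.

## 2 Screening procedures

Let $T$ be a failure time with continuous survival function $H$, and let $C$ be a censoring time with survival function $G$. Throughout, $C$ is independent of $(T,\mathbf Z)$, where $\mathbf Z=(Z_1,\ldots,Z_{p_n})^{\mathrm T}$. We observe $n$ independent copies of $(X,\Delta,\mathbf Z)$, with $X=\min(T,C)$ and $\Delta=I(T\le C)$. The active set $\mathcal A$ indexes the covariates on which $P(T>t\mid\mathbf Z)$ depends. Define
$$d_k(t,z)=P(T>t,Z_k<z)-H(t)P(Z_k<z),$$
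$$D_k=E\{d_k(X,Z_k)^2\},\qquad R_k=E\{d_k(X,Z_k')^2\},$$
where $Z_k'$ is a copy of $Z_k$ independent of the data. Thus $D_k$ is the CCRIS utility and $R_k$ is its product-measure version. Since $|d_k|\le1/4$, both are at most $1/16$.

Let $\tau$ be the end of the study, with $\tau=\infty$ if there is no censoring. With the Kaplan–Meier estimators $\widehat G_n$ and $\widehat H_n$, we estimate $d_k$ for $t\le\tau$ by
$$\widehat d_k(t,z)=\frac1n\sum_{i=1}^n\left\{\frac{\Delta_iI(X_i>t)+(1-\Delta_i)I(X_i=\tau)}{\widehat G_n(X_i-)}-\widehat H_n(t)\right\}I(Z_{ik}<z).$$
This is the process of Zhang et al. (2018), except that subjects who survive to $\tau$ count as complete cases. Without that term, the process for a covariate independent of $T$ would converge to $-H(\tau)P(Z_k<z)$ rather than zero. The two processes coincide when nobody is censored at $\tau$. The procedures under comparison rank the covariates by
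$$\widehat D_k=\frac1n\sum_{i}\widehat d_k(X_i,Z_{ik})^2\qquad\text{and}\qquad\widehat R_k=\frac1{n^2}\sum_{i,i'}\widehat d_k(X_i,Z_{i'k})^2 .$$

For a single categorical covariate we drop the index $k$. Let its values be $z_1>\cdots>z_K$, where $K\ge2$, with probabilities $q_1,\ldots,q_K$. Put $Q_j=q_1+\cdots+q_j$ and $U=1-H(T)$, which is uniform on $[0,1]$. The measures $\mu_j=P(U\in\cdot\,,Z=z_j)$ sum to Lebesgue measure. We have $d(t,z_j)=e_j\{1-H(t)\}$, where
$$e_0=0,\qquad e_j(u)=e_{j-1}(u)+\mu_j[0,u]-q_ju. \tag{1}$$
Each $e_j$ is 1-Lipschitz and vanishes at 0 and 1. In the absence of censoring,
$$D=\sum_{j}\int e_j^2\,d\mu_j,\qquad R=\sum_{j}q_j\int_0^1e_j^2\,du. \tag{2}$$

## 3 Theoretical properties

The first result places no restriction on the distribution of $C$.

**Theorem 1** *There is a universal constant $c_1>0$ such that, if every category has probability at least $q$, then*
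$$D\ge R\exp\left\{-c_1\log\frac1q\,\log\frac1{\max(R,q)}\right\}\ge R\exp\left(-c_1\log^2\frac1q\right).$$

The remaining results use the following conditions.

C1. Either there is no censoring, or $P(C\ge\tau)=P(C=\tau)\ge\delta$ and $H(\tau)\ge\delta$ for some $\delta>0$.

C2. There is a time $t_0$ such that $P(C\ge t_0)=1$ and $w=P(T\le t_0)>0$.

Condition C1 is needed only to control the Kaplan–Meier estimators. Condition C2 holds for complete data, and for administrative censoring with a minimum follow-up period.

**Theorem 2** *Fix distributions of $T$ and $C$ that satisfy condition C2.*

*(a) For all integers $L\ge1$ and $K\ge64^{L+1}$, there is a covariate with $K$ equally likely categories such that*
$$R\ge w^3\,8^{-4L-6}\qquad\text{and}\qquad D\le w^3K^{-L}.$$

*(b) If $K\ge e^{50}$ and $0<r\le\min(w^6,e^{-50})$, there is such a covariate with $R=r$ and*
$$D\le R\exp\left\{-\frac1{200}\log K\,\log\frac1{\max(R,1/K)}\right\}.$$

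By part (a), the utility can decay faster than any prescribed power of $K$ while $R$ stays bounded away from zero. Part (b) matches Theorem 1 in both parameters.

Some restriction on censoring is natural in Theorem 2. Suppose that $P(\Delta=0\mid X)\ge\pi$, and that $P(Z=z\mid T>t)\ge\gamma P(Z=z)$ for all $z$ and $t$. Then the censored observations alone give
$$D\ge E\{(1-\Delta)d(X,Z)^2\}\ge\gamma E\{(1-\Delta)d(X,Z')^2\}\ge\gamma\pi R.$$

We now turn to screening, keeping the distributions of $T$ and $C$ fixed as $n$ grows. A statistic is *ranking consistent* if, with probability tending to one, it is larger for every active covariate than for every inactive one.

**Theorem 3** *Assume condition C1.*

*(a) Suppose that each inactive covariate is independent of $T$, that $\min_{k\in\mathcal A}R_k\ge n^{-\alpha}$, and that $\log p_n\le n^\xi$, where $\alpha,\xi>0$ and $\alpha+\xi<1$. Then $\widehat R_k$ is ranking consistent. So is $\widehat D_k$, provided that the active covariates are categorical, with all category probabilities at least $q^{(n)}$, and*
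$$\limsup_{n\to\infty}\frac{c_1\log^2(1/q^{(n)})}{\log n}<1-\alpha-\xi .$$

*(b) Assume also condition C2, and let $K_n\ge\exp(3\sqrt{\log n})$ and $1\le s_n=o(p_n)$. There are models with $\mathcal A=\{1\}$ and independent covariates, each uniform on $K_n$ categories, such that $R_1=n^{-o(1)}$ and*
$$P\big(\widehat D_k>\widehat D_1\text{ for at least }s_n\text{ indices }k\big)\to1 .$$
*If $K_n$ exceeds a fixed positive power of $n$, then $R_1$ is bounded away from zero.*

In the models of part (b), CCRIS discards the only active covariate whenever it retains a vanishing fraction of the covariates. By part (a), $\widehat R_k$ ranks that covariate first if $\log p_n\le n^\xi$ for some $\xi<1$.

## 4 An example

By (2), category $j$ contributes nothing to $D$ if $\mu_j$ is carried by the zeros of $e_j$. Placing mass where the residual vanishes is the idea behind the example of Yanagimoto (1970). By Theorem 1, it cannot be done for all the categories of a dependent covariate. We therefore use half of the categories to create a minute oscillation, and the others to amplify it at no cost.

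Let $q=1/K$. Let $\mathcal F$ be the class of continuous, piecewise linear, periodic functions on $\mathbb R$ that vanish at 0. For $e,\widetilde e\in\mathcal F$, call $e\to\widetilde e$ a *free step* if at almost every point
$$\text{either}\quad\widetilde e\,'=e'-q,\qquad\text{or}\quad\widetilde e=\widetilde e\,'=0\ \text{ and }\ e'\le q. \tag{3}$$
The density $\widetilde e\,'-e'+q$ is then nonnegative and is carried by the zeros of $\widetilde e$.

**Lemma 1** *Let $e\in\mathcal F$ have period $\rho$ and height $h=\max|e|$.*

*(a) There is a free step from $e$ to a function with period $\rho$.*

*(b) Let $m\ge1$ be an integer with $h\ge2mq\rho$. There are $m$ successive free steps from $e$ that end in a function of height at least $mh/2$. All the functions involved have a common period $\rho^*\le2h/q$, which is an integer multiple of $\rho$.*

*Example 1* Let $K\ge64^{L+1}$, $K_0=\lfloor K/2\rfloor$, and $m_i=8^{L-i}\lfloor K/8^L\rfloor$ for $i=1,\ldots,L$. The functions $e_1,\ldots,e_K$ are constructed as follows.

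1. For $j\le K_0$, let $e_j(v)=jq\operatorname{dist}(v,\mathbb Z)$.
2. For $i=1,\ldots,L$, apply Lemma 1(b) with $m=m_i$ to obtain the next $m_i$ functions. Denote the resulting period and final height by $\rho_i$ and $h_i$.
3. Obtain the remaining functions from Lemma 1(a).
4. Replace $e_j(u)$ by $(w/\rho_L)e_j(\rho_Lu/w)$ on $[0,w]$ and by zero on $[w,1]$.

Define $\mu_j$ by (1), and let $T$ be the quantile transform of $U$. Round $i$ multiplies the height by at least $m_i/2$, while the guaranteed ratio of height to period decreases only by a constant factor. This leaves room for about $\log K$ rounds, each of which gains a power of $K$.

## 5 Conclusion

For equally likely categories and under condition C2, the worst-case ratio of the CCRIS utility to its product-measure version is $\exp\{-\Theta(\log^2K)\}$. The constant in the exponent remains undetermined. Our constants are large, so the results concern a diverging number of categories and do not conflict with the simulations of Zhang et al. (2018). For complete data the two variables can be interchanged in (1) and (2), so Theorems 1 and 2 also cover a grouped failure time with a continuous covariate.

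The superpolynomial loss comes from the one-sided treatment of ties. Take complete data and equally likely categories, and let $D^-=\sum_j\int e_{j-1}^2\,d\mu_j$ be the utility of $-Z$. With $g_j=e_j-e_{j-1}$ we have $d\mu_j=du/K+dg_j$ and $\int g_j^2\,dg_j=0$. Hence
$$R\le K\sum_j\int g_j^2\,du=K^2\sum_j\int g_j^2\,d\mu_j\le2K^2(D+D^-).$$
In this case, adding the utilities of $Z$ and $-Z$ reduces the loss to a polynomial one.

## Appendix: Proofs

For a function $f$ and an interval $J$ with endpoints $x\le y$, write $f[J]=f(y)-f(x)$ and $|J|=y-x$. The main step shows that functions which are small on the supports of the $\mu_l$ cannot rise steeply over a long interval.

**Lemma 2** *Let $2\le K\le1/q$. On a compact interval, let $\mu_1,\ldots,\mu_K$ be measures whose sum is at most Lebesgue measure. Let $f_0=0,f_1,\ldots,f_K$ be continuous functions with*
$$f_l[J]=f_{l-1}[J]+\mu_l(J)-q_l|J| \tag{A.1}$$
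*for all subintervals $J$, where $q_l\ge0$. Suppose that $|f_l|\le\eta$ on $\operatorname{supp}\mu_l$ for every $l$, where $\eta>0$. Then for $q/2\le\lambda\le1$, and for all $l$ and $J$,*
$$f_l[J]\le\lambda|J|+\Lambda\eta,\qquad\Lambda=\Lambda(\lambda)=\exp\big[c_2\log(1/q)\{1+\log(1/\lambda)\}\big],$$
*where $c_2$ is a universal constant.*

*Proof* Let $\mathcal P(\lambda,\zeta)$ be the statement that $f_l[J]\le\lambda|J|+\zeta$ for all $l$ and $J$. Put $A=\lceil20\log(200/q^2)\rceil$ and $N=100A$. We show that, for $q/2\le\lambda\le1$ and $\zeta\ge\eta$,
$$\mathcal P(\lambda,\zeta)\ \Longrightarrow\ \mathcal P\{0.99\lambda,(20^{2N}+1)\zeta\}. \tag{A.2}$$
Since $\mathcal P(1,\eta)$ holds and $N=O\{\log(1/q)\}$, at most $\lceil100\log(1/\lambda)\rceil$ applications of (A.2) prove the lemma.

Assume $\mathcal P(\lambda,\zeta)$. It suffices to show that $f_j[J_0]\le0.99\lambda|J_0|$ for every $j$ and every interval $J_0$ of length $100\cdot20^{2N}\zeta/\lambda$. Indeed, any interval splits into such intervals and a shorter remainder, and applying $\mathcal P(\lambda,\zeta)$ to the remainder gives (A.2). Suppose then that $f_j[J_0]>0.99\lambda|J_0|$.

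*Step 1: cells.* Divide $J_0$ into 20 equal children, and continue to depth $2N$. Every cell $J$ satisfies $\eta\le\zeta\le0.01\lambda|J|$. Let $J_a(v)$ be the cell of depth $a$ that contains $v$. Probabilities below refer to a uniform point $v\in J_0$.

Call $J$ *steep* if $f_j[J]>\lambda|J|/2$. At each depth, the ratio $f_j[J]/(\lambda|J|)$ is at most 1.01 and has mean above 0.99. Markov's inequality gives
$$P\{J_a(v)\text{ is not steep}\}\le0.04. \tag{A.3}$$

Say that $l$ *fills* a cell $J$ if $\operatorname{supp}\mu_l$ meets all 20 children of $J$. In that case, splitting $J$ at support points in its first and last children gives
$$f_l[J]\le2(\lambda|J|/20+\zeta)+2\eta\le\lambda|J|/4. \tag{A.4}$$

*Step 2: a support fills most of the cells around it.* This is the standard volume estimate for porous sets. Let $\nu_l(v)$ be the number of $a<2N$ such that $l$ does not fill $J_a(v)$. Let $\mathcal E$ be the set of $v$ for which some $l$ has $\nu_l(v)>A$ although $\operatorname{supp}\mu_l$ meets $J_{2N}(v)$. The sequence
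$$I\{\operatorname{supp}\mu_l\text{ meets }J_a(v)\}\,(20/19)^{\#\{a'<a:\ l\text{ does not fill }J_{a'}(v)\}}$$
is a supermartingale in $a$. Therefore
$$P(\mathcal E)\le K(19/20)^A\le q/200\le0.01\lambda. \tag{A.5}$$

*Step 3: most cells are filled by a recent index.* Write $Q_l=q_1+\cdots+q_l$, and let $\mathcal W=\{l:1\le l\le j,\ Q_j-Q_l\le\lambda\}$, with smallest element $i$. If $\mu_l(J)=0$ for all $l\in\mathcal W$, then
$$f_j[J]=f_{i-1}[J]-(Q_j-Q_{i-1})|J|\le0.01\lambda|J|,$$
because either $i=1$ or $Q_j-Q_{i-1}>\lambda$. So every steep cell meets $\operatorname{supp}\mu_l$ for some $l\in\mathcal W$.

Let $\mathcal G$ be the set of $v\notin\mathcal E$ for which $J_{2N}(v)$ is steep, so that $P(\mathcal G)\ge0.95$. For $v\in\mathcal G$, let $l(v)$ be the first $l\in\mathcal W$ such that $\operatorname{supp}\mu_l$ meets $J_{2N}(v)$. The definition of $\mathcal E$ gives
$$\sum_{a<2N}P\{v\in\mathcal G,\ l(v)\text{ does not fill }J_a(v)\}\le A. \tag{A.6}$$
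Fix a depth $a_0<N$ whose term in this sum is at most $A/N=0.01$.

Call a child *inner* if it is neither the first nor the last child of its parent. Call a cell with depth in $[N,2N)$ *marked* if it is steep, it lies in an inner child of its ancestor at depth $a_0$, and some $l\in\mathcal W$ fills both the cell and that ancestor. By (A.3) and (A.6),
$$\sum_{J\text{ marked}}|J|\ge\{N(0.95-0.01-0.04-0.1)-A\}|J_0|=79A|J_0|. \tag{A.7}$$

*Step 4: little mass is added afterwards.* Let $B$ be a cell of depth $a_0$ that is filled by some member of $\mathcal W$, and let $l_B$ be the first such member. Choose an interval $B'$ whose endpoints belong to $\operatorname{supp}\mu_{l_B}$ and lie in the first and last children of $B$. Then $B'$ contains the inner children, and (A.1) gives
$$\sum_{l_B<l\le j}\mu_l(B')=f_j[B']-f_{l_B}[B']+(Q_j-Q_{l_B})|B'|\le2\lambda|B|+\zeta+2\eta\le3\lambda|B|.$$
For $l\le j$, let $\sigma_l$ be the restriction of $\mu_l$ to the inner children of those $B$ with $l_B<l$. It follows that $\sum_l\sigma_l(J_0)\le3\lambda|J_0|$.

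*Step 5: double counting.* Let $J$ be marked, with ancestor $B$ at depth $a_0$. Let $l^*$ be the last index $l\le j$ that fills $J$, so that $l^*\ge l_B$. By (A.1) and (A.4),
$$\sum_{l^*<l\le j}\sigma_l(J)=\sum_{l^*<l\le j}\mu_l(J)\ge f_j[J]-f_{l^*}[J]\ge\lambda|J|/4.$$
None of the indices in this sum fills $J$. For $\sigma_l$-almost every $v\notin\mathcal E$ we have $\nu_l(v)\le A$, and (A.5) gives $\sum_l\sigma_l(\mathcal E)\le0.01\lambda|J_0|$. Summing over the marked cells and using (A.7), we obtain
$$\frac{79}4A\lambda|J_0|\le\sum_l\int\min\{\nu_l(v),N\}\,d\sigma_l(v)\le(3A+0.01N)\lambda|J_0|=4A\lambda|J_0|.$$
This contradiction proves (A.2). □

*Proof of Theorem 1* Suppose first that there is no censoring. Fix $\eta>0$, let $\beta_l$ be the restriction of $\mu_l$ to $\{|e_l|>\eta\}$, and put $\beta=\sum_l\beta_l$. On $J=[x,y]$, apply Lemma 2 to the measures $\mu_l-\beta_l$ and the functions $f_l(v)=e_l(v)-\sum_{i\le l}\beta_i[x,v]$, with $\eta+\beta(J)$ in place of $\eta$. For $q/2\le\lambda\le1$ this gives
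$$e_l[J]\le\lambda|J|+\Lambda\eta+(\Lambda+1)\beta(J). \tag{A.8}$$

Take $J=[0,u]$ and $J=[u,1]$, with $\eta=\lambda/\Lambda$. Since $\beta[0,1]\le D/\eta^2$,
$$R\le\max_{j,u}|e_j(u)|\le2\lambda+2\Lambda(\lambda)^3D/\lambda^2. \tag{A.9}$$

Next let $\lambda=q/2$, with $\eta$ arbitrary. Suppose that $e_j(y)>(\Lambda+1)\eta$. Let $x$ be the last point before $y$ with $|e_j(x)|\le\eta$, and put $J=[x,y]$. Then $\mu_j(J)\le\beta(J)$, and (1) and (A.8) give
$$\Lambda\eta<e_j[J]\le e_{j-1}[J]+\beta(J)-q|J|\le\Lambda\eta+(\Lambda+2)\beta(J)-q|J|/2.$$
Thus $y$ lies in an interval $J$ with $\beta(J)>q|J|/(2\Lambda+4)$. The same holds if $e_j(y)<-(\Lambda+1)\eta$, on using the first point after $y$ at which $|e_j|\le\eta$. The Hardy–Littlewood maximal inequality on the line yields
$$\big|\{|e_j|>(\Lambda+1)\eta\}\big|\le\frac{4\Lambda+8}q\sum_l\mu_l\{|e_l|>\eta\}.$$
Multiply by $2(\Lambda+1)^2\eta$, integrate over $\eta>0$, and average over $j$ with weights $q_j$. We obtain
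$$R\le4q^{-1}\{\Lambda(q/2)+2\}^3D. \tag{A.10}$$

Now allow censoring. Both $D$ and $R$ are linear in the distribution of $C$, so suppose that $1-H(C)$ is a constant $u_0<1$; the case $u_0=1$ has been treated. Let $U^*=U$ if $U\le u_0$, and otherwise draw $U^*$ independently and uniformly from $(u_0,1)$. Then $U^*$ is uniform. The functions (1) for $(U^*,Z)$ equal $e_j(u)$ for $u\le u_0$ and $e_j(u_0)(1-u)/(1-u_0)$ for $u>u_0$. The uncensored utilities of $(U^*,Z)$ therefore satisfy $D^*\le D$ and $R^*\ge R/3$. Hence (A.9) and (A.10) hold for every censoring distribution once their right-hand sides are multiplied by 3.

If $R\ge6q$, take $\lambda=R/12$ in (A.9) to get $R\le48q^{-2}\Lambda(R/12)^3D$. This is the required bound, because $1+\log(12/R)\le3\log(1/R)$. If $R<6q$, then $\max(R,q)\le\min(6q,1/2)$, so that $\log(1/q)\le4\log\{1/\max(R,q)\}$. The bound then follows from (A.10). □

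*Proof of Lemma 1* We use a truncated, time-reversed form of the reflection map of Skorokhod (1961). On an interval $[x,y]$ with $e(x)=e(y)=0$, define
$$g(v)=e(v)-q(v-x),\qquad M(v)=-\min\Big\{0,\max_{v\le s\le y}g(s)\Big\},\qquad\mathcal Se=g+M.$$
The function $M$ is continuous, piecewise linear and nondecreasing, with $M(x)=0$ and $M(y)=q(y-x)$. It equals $-g$ wherever it is strictly increasing. Hence $\mathcal Se$ vanishes at $x$ and $y$ and satisfies (3). Moreover,
$$\mathcal Se(v)\le\max\{e(v)-q(v-x),0\}. \tag{A.11}$$
Applying $\mathcal S$ on $[0,\rho]$ and extending periodically proves (a).

For (b), note that the map $e(v)\mapsto-e(-v)$ preserves free steps. We may therefore assume that $e(b)=h$ for some $b\in(0,\rho)$. Put
$$x_i=\{\lceil h/(q\rho)\rceil+i\}\rho\quad(0\le i\le m),\qquad\rho^*=x_m\le h/q+(m+1)\rho\le2h/q.$$
Let $e^{(0)}=e$. Obtain $e^{(i)}$ from $e^{(i-1)}$ by applying $\mathcal S$ separately on $[0,x_i],[x_i,x_{i+1}],\ldots,[x_{m-1},x_m]$ and extending with period $\rho^*$. By induction, $e^{(i)}$ vanishes at $0,x_i,\ldots,x_m$, so these steps are well defined. By (A.11), $e^{(i)}\le h$ everywhere. Since $qx_0\ge h$, (A.11) also gives $e^{(i)}\le0$ on $[x_0,x_i]$ for $i\ge1$.

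It follows that $e^{(i)}$ has a nonnegative increment over $[x_{i-1}+b,x_i]$. Also, $e^{(0)}$ has increment $h$ over $[x_{i-1},x_{i-1}+b]$. A free step lowers the increment over an interval $J$ by at most $q|J|$. Therefore
$$e^{(m)}(x_i)-e^{(m)}(x_{i-1})\ge h-mq\rho\ge h/2\qquad(1\le i\le m).$$
Summing over $i$ gives $e^{(m)}(x_0)\le-mh/2$. □

*Proof of Theorem 2* We first check that Example 1 is well defined. Step 1 ends with period $\rho_0=1$ and height $h_0=K_0q/2\ge2m_1q$. After round $i$, Lemma 1 gives $h_i/\rho_i\ge m_iq/4$. For $i<L$ this bound equals $2m_{i+1}q$, so the next round is possible. The rounds use $\sum_im_i\le K/7\le K-K_0$ steps in total.

All the densities $e_j'-e_{j-1}'+q$ are nonnegative. We have $e_{K_0}'\le K_0q$, and by (3) each free step lowers this upper bound by $q$ until it reaches zero. Thus $e_K'\le0$, and periodicity forces $e_K=0$. Step 4 preserves these properties. The $\mu_j$ therefore sum to Lebesgue measure, and each has mass $q$ because $e_j(0)=e_j(1)=0$. So they define a joint distribution with the required margins. As all the $e_j$ vanish on $[w,1]$, condition C2 shows that (2) remains valid.

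Only the first $K_0$ categories contribute to $D$, and hence $D\le w^3(h_0/\rho_L)^2$. Since $m_i\ge K/(2\cdot8^L)\ge2K^{1/2}$, we have $h_0\le K^{-L/2}h_L$. The Lipschitz property gives $h_L\le\rho_L$, so $D\le w^3K^{-L}$.

Put $s=h_L/\rho_L\ge m_Lq/4\ge8^{-L-1}$, and let $j^*$ be the last index of round $L$. There is a point $u_1$ with $|e_{j^*}(u_1)|=ws$. Thus $e_{j^*}$ rises by $ws$ over either $[0,u_1]$ or $[u_1,w]$. By (1), each later category reduces this rise by at most $qw$. Therefore $|e_{j^*+i}(u_1)|\ge ws/2$ for $0\le i\le s/(2q)$, and all these indices are below $K$ because $e_K=0$. For each of them, the Lipschitz property gives $\int e_{j^*+i}^2\,du\ge(ws)^3/12$. Consequently
$$R\ge w^3s^4/24\ge w^38^{-4L-6},$$
which proves (a).

For (b), let $y=\log\{1/\max(r,1/K)\}\ge50$ and $L=\lfloor y/50\rfloor\ge y/100$. Then $64^{L+1}\le K$ and $8^{4L+6}\le8^{10L}\le\min(r^{-1/2},K^{L/2})$. Part (a) gives $R\ge w^3r^{1/2}\ge r$ and $D/R\le K^{-L/2}\le K^{-y/200}$. Replacing $w$ by $w'\le w$ in Step 4 multiplies both $D$ and $R$ by $(w'/w)^3$, so we can arrange that $R=r$. □

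*Proof of Theorem 3* We begin with two tail bounds. Theorem 1 of Bitouzé et al. (1999) states that, for a universal constant $c_0$ and all $y>0$,
$$P\Big[\sqrt n\sup_t\big|G(t)\{\widehat H_n(t)-H(t)\}\big|>y\Big]\le2.5\exp(-2y^2+c_0y).$$
The same holds with $G$ and $H$ interchanged. Under condition C1, both estimators therefore have uniform error at most $\delta^{-1}\sqrt{x/n}$ on $[0,\tau)$, outside an event of probability $O(e^{-x})$. Without censoring, take $\delta=1$ and $\widehat G_n=1$. The bound for $\widehat H_n$ extends to $\tau$ because $T$ is continuous. When $x\le n\delta^4/4$, it follows that $|1/\widehat G_n(X_i-)-1/G(X_i-)|\le2\delta^{-3}\sqrt{x/n}$ for all $i$.

For $t\le\tau$, the function
$$\{\Delta I(X>t)+(1-\Delta)I(X=\tau)\}I(Z_k<z)/G(X-)$$
has mean $P(T>t,Z_k<z)$. These functions form a VC-subgraph class bounded by $1/\delta$. The expected uniform error of their sample means is $O(\delta^{-1}n^{-1/2})$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1), and the same is true of the functions $I(Z_k<z)$. The bounded differences inequality then gives a constant $c_3$, depending only on $\delta$, such that
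$$P\Big(\sup_{t\le\tau,\,z}|\widehat d_k-d_k|>c_3\sqrt{x/n}\Big)\le c_3e^{-x},\qquad1\le x\le n/c_3. \tag{A.12}$$

Let $\widetilde D_k$ and $\widetilde R_k$ be defined as $\widehat D_k$ and $\widehat R_k$, with $d_k$ in place of $\widehat d_k$. The square roots of corresponding statistics differ by at most the supremum in (A.12). The variable $\widetilde D_k$ is an average of independent variables in $[0,1]$ with mean $D_k$. The variable $\widetilde R_k$ is at least one half of a U-statistic of order two with kernel in $[0,1]$ and mean $R_k$. The Chernoff bound and its U-statistic version (Hoeffding 1963, Theorem 1 and Sect. 5) give
$$P(\widetilde D_k<D_k/2)\le e^{-nD_k/8},\qquad P(\widetilde R_k<R_k/4)\le e^{-\lfloor n/2\rfloor R_k/8}. \tag{A.13}$$

For (a), take $x=2n^\xi$ and apply a union bound. With probability tending to one, both statistics are $O(n^{\xi-1})$ for all inactive covariates, while $\widehat R_k\ge R_k/8$ for all active ones. Under the restriction on $q^{(n)}$, Theorem 1 gives $\min_{k\in\mathcal A}D_k\ge n^{-\alpha'}$ for some $\alpha'<1-\xi$ and all large $n$. The same argument then applies to $\widehat D_k$.

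For (b), let $Z_1$ be the covariate of Theorem 2(a) with $L=\lceil2\log n/\log K_n\rceil$. Since $2\log64<9$, we have $64^{L+1}\le K_n$ for large $n$. The claims about $R_1$ follow because $L=O(\sqrt{\log n})$, and $L=O(1)$ when $K_n$ exceeds a power of $n$. Also $D_1\le n^{-2}$, so (A.12) and Markov's inequality give $\widehat D_1=O_P(1/n)$. Let the other covariates be uniform, mutually independent, and independent of $(T,C,Z_1)$.

Put $x_n=\min\{\tfrac12\log(p_n/s_n),\sqrt n\}\to\infty$ and $\theta=\sqrt{x_n/n}$, and write $K=K_n$. Consider an auxiliary law $P^*$, with the same distribution of $(T,C)$, under which
$$P^*(Z_2=z_j\mid T,C)=K^{-1}\{1+\theta\operatorname{sgn}(1/2-U)\operatorname{sgn}(K+1-2j)\}.$$
For this law, $e_j(u)=\theta\min(u,1-u)\min(j,K-j)/K$. By condition C2, its utility is at least $c_4\theta^2$ for large $n$, where $c_4>0$ depends only on $w$. Let $\mathcal B=\{\widehat D_2\ge c_4\theta^2/4\}$. Then (A.12) with $x=\sqrt{x_n}$ and (A.13) show that $P^*(\mathcal B)\to1$.

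Let $\mathcal T=\{(T_i,C_i):i\le n\}$. With probability tending to one, $P^*(\mathcal B\mid\mathcal T)\ge1/2$. Given $\mathcal T$, the likelihood ratio of $P^*$ to $P$ for the sample of $Z_2$ has second moment at most $(1+\theta^2)^n\le e^{x_n}$. On that event, the Cauchy–Schwarz inequality gives
$$P(\mathcal B\mid\mathcal T)\ge e^{-x_n}/4\ge(s_n/p_n)^{1/2}/4.$$
The statistics $\widehat D_2,\ldots,\widehat D_{p_n}$ are independent and identically distributed given $\mathcal T$. The number of them that reach $c_4x_n/(4n)$ is thus conditionally binomial, with a mean of larger order than $s_n$. It exceeds $s_n$ with probability tending to one. Since $\widehat D_1=o_P(x_n/n)$, the proof is complete. □
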